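# Channel Gain Control for Vector Sources in Minimum-Information Kalman-Bucy Filtering: The Commuting Case and Sharp Worst-Case Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the gain matrix $C_t$ of a Gaussian channel through which a Kalman-Bucy filter observes a vector Gauss-Markov source with nonsingular noise. The cost is the mean-square error plus $2\alpha$ times the mutual information, and $C_t^\top C_t\preceq\gamma I$. Tanaka, Zinage, Ugrinovskii and Skoglund showed that the optimal gain for a stable scalar source switches at most twice. They also proposed a semidefinite programming (SDP) relaxation for time-invariant design and left its exactness open. We extend the two-switch theorem, mode by mode, to every dimension when the drift is normal and commutes with the noise covariance, and the initial covariance is positive definite and satisfies a matching commutation condition. Without these assumptions, an explicit constant gain is within the factor $\kappa=2-1/(1+\alpha\gamma)$ of optimal on every finite horizon. For stable sources, the SDP relaxation is inexact already in dimension two, and its worst-case ratio over all dimensions is exactly $\kappa$. Time-invariant gains need not minimize the long-run average cost: their worst-case ratio to the optimum, over stable sources of all dimensions, tends to $2$ as $\alpha\gamma\to\infty$.

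**Index Terms—** Kalman filters, information theory, optimal control, semidefinite programming, periodic control.

## I. Introduction

This paper concerns a Gauss-Markov source in $\mathbb R^n$ that is observed in continuous time through a Gaussian channel. A designer chooses the channel gain, subject to an upper bound, and a Kalman-Bucy filter reconstructs the source. Raising the gain lowers the mean-square error (MSE) and raises the mutual information, and the goal is to minimize a weighted sum of the two. The problem was posed by Tanaka, Zinage, Ugrinovskii and Skoglund [1]. We ask how much of their scalar theory survives when $n>1$, and how large the loss is when it does not.

The problem comes from causal rate-distortion theory, where the gain is usually unbounded. In that setting the discrete-time problem is convex [4] and has a time-invariant long-run optimum [5], and the continuous-time time-invariant design is an SDP [3]. The discrete-time vector problem does not split into scalar problems in general [6], although it does under commutation assumptions [7]. A gain bound changes the structure. Nonnegativity of $C_t^\top C_t$ is a convex constraint on the error covariance, whereas the upper bound is a convex constraint on its inverse. Bounded gains also occur in sensor scheduling, where Le Ny, Feron and Dahleh [8] obtained a tight convex relaxation. Their measurement cost is linear in sensor usage, which mutual information is not.

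The closest work is [1], together with its conference predecessor [2]. We use the theorem numbers of the arXiv version of [1]. Starting from Duncan's relation between information and causal MSE [9], Theorem 4 of [1] shows that the optimal gain for a stable scalar source is piecewise constant with at most two switches. Theorem 5 of [1] writes the time-invariant vector problem as an SDP with a rank constraint. Dropping that constraint was proved harmless for $n=1$, and it was harmless in all 1,000 reported random trials with $n=15$. The open problems of [1] include the time-varying vector problem, the exactness of the relaxation, and the long-run optimality of time-invariant gains. We know of no later resolution of these three problems.

### A. Contribution of this paper

The source noise is nonsingular throughout. Our results are the following.

1. Under a normality and commutation assumption, the optimal finite-horizon gain is unique and each of its modes switches at most twice (Theorem 1). The dimension is arbitrary and the source may be unstable. This contains [1, Theorem 4].
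2. For every source and finite horizon, one explicit constant gain is within the factor $\kappa=2-1/(1+\alpha\gamma)$ of optimal. Over all dimensions and parameters, no bounded number of switches guarantees a factor below 2 (Theorem 2).
3. For stable sources, the SDP value is within the factor $\kappa$ of both the time-invariant and the time-varying optimum. It is exact when the drift is normal and commutes with the noise covariance (Theorem 3).
4. The exactness question and the time-invariance question both have negative answers, for every $\alpha$ and $\gamma$. Over stable sources of all dimensions, the worst-case SDP ratio equals $\kappa$, and the worst-case price of time invariance tends to 2 as $\alpha\gamma\to\infty$ (Theorem 4).

### B. Notation

The symbols $\preceq$ and $\prec$ denote the semidefinite order, $\oplus$ the direct sum, and $\otimes$ the Kronecker product. Gains are measurable and are identified when they agree almost everywhere. Differential relations hold almost everywhere.

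## II. Problem Formulation

### A. System description

The source and the channel output are
$$d\mathbf x_t=A\mathbf x_t\,dt+B\,d\mathbf w_t,\qquad d\mathbf y_t=C_t\mathbf x_t\,dt+d\mathbf v_t,$$
where $A,B,C_t\in\mathbb R^{n\times n}$ and $W:=BB^\top\succ0$. The standard Wiener processes $\mathbf w,\mathbf v$ and the state $\mathbf x_0\sim\mathcal N(0,X_0)$ are independent. Only $U_t:=C_t^\top C_t$ matters, and we call it the gain. The error covariance $X=X^U$ of the Kalman-Bucy filter solves
$$\dot X_t=F_{U_t}(X_t),\qquad F_U(X):=AX+XA^\top+W-XUX.\tag{1}$$

### B. Performance criteria

The MSE on $[0,T]$ is $\int_0^T\operatorname{Tr}X_t\,dt$. Twice the mutual information is $\int_0^T\operatorname{Tr}(U_tX_t)\,dt$ [1, Theorem 1]. Define
$$R(Y):=YA+A^\top Y+YWY,\qquad \iota(Y):=\operatorname{Tr}(WY)+2\operatorname{Tr}A .$$
The map $R$ is matrix convex, and $\iota$ is increasing. Wherever $X_t\succ0$, the inverse $Y_t=X_t^{-1}$ satisfies
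$$\dot Y_t=U_t-R(Y_t),\qquad \operatorname{Tr}(U_tX_t)=\iota(Y_t)-\tfrac{d}{dt}\log\det X_t .\tag{2}$$
The stationary form of the second identity is the basis of the SDPs in [1], [3].

### C. Problem setup

Fix $\alpha,\gamma>0$. A gain is *admissible* if $0\preceq U_t\preceq\gamma I$. Let $J_T^\star$ be the minimum over admissible gains of
$$J_T(U):=\int_0^T\operatorname{Tr}(X_t+\alpha U_tX_t)\,dt .$$

For Hurwitz $A$, put $J(U):=\limsup_{T\to\infty}J_T(U)/T$. By Lemma 2 below, this does not depend on $X_0$. Let $J_{\rm tv}$ be its infimum over admissible gains, and $J_{\rm ti}$ its infimum over constant admissible gains. After taking Schur complements, the relaxation of [1, Theorem 5] reads
$$J_{\rm sdp}:=\inf\{\operatorname{Tr}X+\alpha\iota(Y):\ F_0(X)\succeq0,\ R(Y)\preceq\gamma I,\ X\succeq Y^{-1}\succ0\}.\tag{3}$$
The omitted rank constraint is $X=Y^{-1}$. Two constants appear throughout:
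$$\bar\gamma:=\frac{\gamma}{1+\alpha\gamma},\qquad \kappa:=1+\alpha\bar\gamma=2-\frac1{1+\alpha\gamma}.$$

**Remark 1.** For $Q\succ0$, the *problem with weight $Q$* is obtained by replacing $\operatorname{Tr}X$ with $\operatorname{Tr}(QX)$ and $\gamma I$ with $\gamma Q$, both in the control problem and in (3). The substitution $\mathbf x\mapsto Q^{1/2}\mathbf x$ turns it into the unweighted problem for $(Q^{1/2}AQ^{-1/2},Q^{1/2}B)$, with the same optimal values. Weighted examples are therefore examples for the original problem.

## III. Optimality Condition and Riccati Estimates

### A. Existence and the minimum principle

The dynamics and the running cost are affine in $U$, the control set is compact and convex, and the solutions of (1) are uniformly bounded on $[0,T]$. Filippov's theorem therefore gives an optimal gain, as in [1, Section III]. Stability of $A$ is not needed.

We use Pontryagin's principle [10] only for $n=1$, with $A=a$ and $W=w$. It states that an optimal pair $(x,u)$ has an absolutely continuous costate $p$ such that
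$$\dot p=2xpu-2ap-1-\alpha u,\qquad p_T=0,\qquad u_t\in\operatorname*{argmin}_{0\le v\le\gamma}\ x_t(\alpha-x_tp_t)v.\tag{4}$$

### B. Comparison and averaging

The next two lemmas are standard. We include proofs because we need their uniformity.

**Lemma 1.** Let $U\preceq U'$ be bounded gains. If $\dot Z\succeq F_U(Z)$, $\dot X\preceq F_{U'}(X)$ and $Z_0\succeq X_0$, then $Z_t\succeq X_t$ for all $t\ge0$. Consequently, on positive semidefinite gains, $X^U$ is nonincreasing in $U$ and $\int_0^T\operatorname{Tr}(UX^U)\,dt$ is nondecreasing in $U$.

*Proof.* The difference $\Delta=Z-X$ satisfies $\dot\Delta\succeq G\Delta+\Delta G^\top$ with $G=A-\frac12(Z+X)U$. Variation of constants gives $\Delta\succeq0$. The last claim follows by integrating (2) when $X_0\succ0$, and by continuity when $X_0\succeq0$. ∎

**Lemma 2.** Let $A$ be Hurwitz.

(i) Suppose $0\preceq U_t\preceq MI$ and $0\preceq X_0\preceq MI$. There are positive constants $c_1,c_2,c_3,\lambda$, depending only on $A,W,M$, such that $X_t\preceq c_2I$ for $t\ge0$ and $X_t\succeq c_1I$ for $t\ge1$. Two such solutions with the same gain differ in norm by at most $c_3e^{-\lambda t}$.

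(ii) A bounded $P$-periodic gain $U\succeq0$ has a unique positive semidefinite $P$-periodic solution. If a uniformly bounded sequence of such gains converges weakly in $L^2(0,P)$ to $U$, their periodic solutions converge uniformly to that of $U$.

(iii) For constant $U\succeq0$, the equation $F_U(X)=0$ has a unique positive semidefinite solution $\Pi(U)$. It is positive definite, continuous and nonincreasing in $U$, and
$$\operatorname{Tr}(U\Pi(U))=\iota(\Pi(U)^{-1})$$
is nondecreasing in $U$. If $Y\succ0$ and $R(Y)\preceq U$, then $Y^{-1}\succeq\Pi(U)$. If $X\succ0$ and $F_0(X)\succeq0$, then $R(X^{-1})\succeq0$ and $X=\Pi(R(X^{-1}))\preceq\Pi(0)$.

*Proof.* (i) For the upper bound, compare with the zero gain started at $MI$. For the lower bound, compare with the gain $MI$ started at $0$. The latter solution is nondecreasing in time and equals $tW+O(t^2)$ near $t=0$.

Let $\Phi$ be the transition matrix of $G=A-XU$, and let $\lambda=\lambda_{\min}(W)/c_2$. Then $\dot X\succeq GX+XG^\top+\lambda X$, so
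$$\|\Phi(t,1)\|^2\le(c_2/c_1)e^{-\lambda(t-1)}.$$
For a second solution $X'$ with transition matrix $\Phi'$, we have $X_t-X_t'=\Phi(t,1)(X_1-X_1')\Phi'(t,1)^\top$. This gives the decay.

(ii) Applying (i) to $X_t$ and $X_{t+P}$ shows that $(X_{kP})_k$ is Cauchy, which gives existence. Uniqueness also follows from (i). Periodic solutions lie below $\Pi(0)$ by comparison, so they are equi-Lipschitz. Every uniform limit point solves the integral form of (1) for the weak limit gain. The Arzelà-Ascoli theorem and uniqueness give the convergence.

(iii) A constant gain has every period, so (ii) gives $\Pi(U)$ and its continuity. By (i), $\Pi(U)$ is positive definite and attracts all solutions. The other claims follow from Lemma 1, from (2), and from the identity $F_U(X)=X(R(X^{-1})-U)X$. ∎

The next lemma adapts the time-averaging argument of [8].

**Lemma 3.** Let $A$ be Hurwitz, let $U\succeq0$ be bounded, and let $T_k\to\infty$. Along a subsequence, the averages of $X_t$, $X_t^{-1}$ and $U_t$ over $[1,T_k]$ converge to limits $\bar X,\bar Y,\bar U$ with
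$$F_0(\bar X)\succeq0,\qquad R(\bar Y)\preceq\bar U,\qquad \bar X\succeq\bar Y^{-1}\succeq\Pi(\bar U).$$
The average of $\operatorname{Tr}(U_tX_t)$ converges to $\iota(\bar Y)\ge\iota(\bar X^{-1})$.

*Proof.* Average (1) and (2). The boundary terms vanish by Lemma 2(i). Apply Jensen's inequality to the matrix convex maps $R$ and $Y\mapsto Y^{-1}$, and then use Lemma 2(iii). ∎

## IV. Optimal Solution: Vector Case

Write $A=S+K$, with $S$ symmetric and $K$ skew-symmetric. If $A$ is normal and $AW=WA$, then $S$, $K$ and $W$ commute pairwise.

**Theorem 1.** Suppose that $A$ is normal, $AW=WA$, and $X_0\succ0$ commutes with $S$ and $W$. Let $e_1,\dots,e_n$ be a common orthonormal eigenbasis of $S,W,X_0$, with $Se_i=a_ie_i$ and $We_i=w_ie_i$. Put $u_i^\circ=2a_i/\sqrt{\alpha w_i}+1/\alpha$. For every $T>0$, the optimal gain is unique and equals
$$U_t^\star=\sum_{i=1}^nu_i(t)\,(e^{Kt}e_i)(e^{Kt}e_i)^\top,$$
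where $u_i$ is the optimal gain for the scalar source $(a_i,w_i)$ with initial variance $e_i^\top X_0e_i$. Each $u_i$ is piecewise constant with at most two switches. Its successive values, some of which may be absent, are:

- $\gamma,\ 0$ if $u_i^\circ<0$;
- either $0$ or $\gamma$, then $u_i^\circ$, then $0$, if $0\le u_i^\circ\le\gamma$;
- $0,\ \gamma,\ 0$ if $u_i^\circ>\gamma$.

The second theorem describes what few switches can achieve for general sources.

**Theorem 2.** (i) For every $n$, $A$, $W\succ0$, $X_0\succeq0$ and $T>0$,
$$\int_0^T\operatorname{Tr}X_t^{\bar\gamma I}\,dt\ \le\ J_T^\star\ \le\ J_T(\bar\gamma I)=\kappa\int_0^T\operatorname{Tr}X_t^{\bar\gamma I}\,dt .$$
In particular, the constant choice $C_t=\sqrt{\bar\gamma}\,I$ costs at most $\kappa J_T^\star$.

(ii) Let $\delta>0$ and let $\alpha\gamma$ be sufficiently large, depending on $\delta$. There is a source with Hurwitz $A$ that has the following property. For each $X_0$ there are $\rho,T_0>0$ such that, for $T\ge T_0$, every admissible piecewise constant gain with at most $\rho T$ switches costs at least $(2-\delta)J_T^\star$.

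Theorem 1 is proved in Sections IV-A and IV-B, and Theorem 2(i) in Section IV-C. Theorem 2(ii) uses an infinite-horizon construction and is proved in Section V-E.

### A. Decoupling of the modes

We must show that off-diagonal gains do not help. As in the relaxation (3), we read the lower gain constraint from $X$ and the upper one from $X^{-1}$. This gives two scalar curves for each mode, and the next lemma places an admissible trajectory between them.

**Lemma 4.** Let $0<z\le x$ be Lipschitz functions on $[0,T]$ with $z_0=x_0$ and
$$\dot x\le2ax+w,\qquad \dot z\ge2az+w-\gamma z^2 .$$
There are a measurable $u:[0,T]\to[0,\gamma]$ and a solution of $\dot\xi=2a\xi+w-u\xi^2$ with $z\le\xi\le x$ and $\xi_T=x_T$.

*Proof.* Let $G_t(s)=e^{-2at}s-w\int_0^te^{-2a\tau}d\tau$, which is increasing in $s$. The inequality for $\dot x$ says that $G_t(x_t)$ is nonincreasing. Define the Lipschitz function $\xi$ by
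$$G_t(\xi_t)=\max\Big\{G_T(x_T),\ \max_{t\le\tau\le T}G_\tau(z_\tau)\Big\}.$$
Then $\xi\ge z$ and $\xi_T=x_T$. Every term on the right is at most $G_t(x_t)$, so $\xi\le x$.

Since $G_t(\xi_t)$ is nonincreasing, $\dot\xi\le2a\xi+w$. On $\{\xi>z\}$ the function $G_t(\xi_t)$ is locally constant, so equality holds there. Almost everywhere on $\{\xi=z\}$ we have $\dot\xi=\dot z\ge2a\xi+w-\gamma\xi^2$. Hence $u=(2a\xi+w-\dot\xi)/\xi^2$ lies in $[0,\gamma]$. ∎

Replace $X_t$ and $U_t$ by $e^{-Kt}X_te^{Kt}$ and $e^{-Kt}U_te^{Kt}$. This preserves the cost and admissibility, and it replaces $A$ by $S$ in (1). We may thus assume that $A$, $W$ and $X_0$ are diagonal.

Let $U,U'$ be optimal gains, possibly equal, with covariances $X,X'$ and inverses $Y,Y'$. Set
$$x_i=\tfrac12(X_{ii}+X'_{ii}),\qquad y_i=\tfrac12(Y_{ii}+Y'_{ii}),\qquad z_i=1/y_i .$$
We have $Y_{ii}\ge1/X_{ii}$, with equality exactly when $e_i$ is an eigenvector of $X$. By strict convexity of $s\mapsto1/s$, it follows that $z_i\le x_i$. Equality holds for all $i$ exactly when $X$ and $X'$ are equal and diagonal, as they are at $t=0$.

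Equation (1) gives $\dot x_i\le2a_ix_i+w_i$. Equation (2), the bound $(YWY)_{ii}\ge w_iY_{ii}^2$ and convexity of the square give $\dot y_i\le\gamma-2a_iy_i-w_iy_i^2$. Equivalently, $\dot z_i\ge2a_iz_i+w_i-\gamma z_i^2$. Lemma 4 therefore provides $u_i$ and $\xi_i$.

Average the costs of $U$ and $U'$. By (2), Hadamard's determinant inequality and concavity of the logarithm,
$$J_T^\star\ge\sum_i\left[\int_0^T\Big(x_i+\frac{\alpha w_i}{z_i}+2\alpha a_i\Big)dt+\alpha\log\frac{x_i(0)}{x_i(T)}\right].$$
The admissible gain $\operatorname{diag}(u_i)$ has cost equal to the right side with $x_i$ and $z_i$ both replaced by $\xi_i$. This cost is strictly smaller than the right side unless $z_i\equiv\xi_i\equiv x_i$ for all $i$. Hence $X$ and $X'$ are equal and diagonal at all times.

By (1), $U=U'$ and this gain is diagonal. The cost of a diagonal gain is a sum of scalar costs, so each entry is optimal for its scalar problem.

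### B. Switching behavior

For $a<0$, the two-switch property is [1, Theorem 4], proved there by phase portraits. The following argument covers every real $a$.

Drop the index $i$, and put $x^\circ=\sqrt{\alpha w}$ and $\sigma=xp-\alpha$. From (1) and (4),
$$\dot\sigma=\Big(\frac wx+ux\Big)\sigma+\frac{(x^\circ)^2-x^2}{x}.$$
Let $s_t=\sigma_t\exp(-\int_0^t(w/x+ux)\,d\tau)$. Then $\dot s$ has the sign of $x^\circ-x$, and $s_T<0$. By (4), $u=\gamma$ where $s>0$ and $u=0$ where $s<0$. At $x=x^\circ$, the right side of (1) equals $(x^\circ)^2(u^\circ-u)$.

*Case A: $u^\circ<0$.* The state meets $x^\circ$ at most once, from above. So $s$ strictly decreases and then strictly increases, and either phase may be absent. Since $s_T<0$, the pattern is $\gamma,0$.

*Case B: $0\le u^\circ\le\gamma$.* Suppose $s$ is positive between two of its zeros. Then it rises and later falls, so $x$ crosses $x^\circ$ upward while $u=\gamma$. This is impossible, because that autonomous vector field is nonpositive at $x^\circ$. A negative excursion would need a downward crossing with $u=0$, which is impossible in the same way.

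The zero set of $s$ is therefore empty, a point, or an interval. On its interior, $x=x^\circ$ and $u=u^\circ$. Before it, $u$ is constantly $0$ or constantly $\gamma$. After it, $u=0$. If it is empty, then $u\equiv0$.

*Case C: $u^\circ>\gamma$.* The state meets $x^\circ$ at most once, from below. So $s$ strictly increases and then strictly decreases, and the pattern is $0,\gamma,0$.

This proves Theorem 1. ∎

### C. A constant gain for arbitrary sources

Given an admissible $U$, let $U'=\bar\gamma(I+\alpha U)$. Then $U'\succeq\bar\gamma I$, and
$$U'-U=(\bar\gamma/\gamma)(\gamma I-U)\succeq0 .$$
The two monotonicity statements of Lemma 1 give
$$\bar\gamma J_T(U)=\int_0^T\operatorname{Tr}(U'X^U)\,dt\ge\int_0^T\operatorname{Tr}(U'X^{U'})\,dt\ge\bar\gamma\int_0^T\operatorname{Tr}X^{\bar\gamma I}\,dt .$$
The formula for $J_T(\bar\gamma I)$ follows from $\kappa=1+\alpha\bar\gamma$. This proves Theorem 2(i). ∎

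## V. Time-Invariant Solutions

In this section, a *source* is a pair $(A,B)$ with $A$ Hurwitz and $B$ nonsingular, as in [1].

**Theorem 3.** (i) For every source and all $\alpha,\gamma>0$,
$$\operatorname{Tr}\Pi(\bar\gamma I)\le J_{\rm sdp}\le J_{\rm tv}\le J_{\rm ti}\le\kappa\operatorname{Tr}\Pi(\bar\gamma I).$$

(ii) If $A$ is also normal and $AW=WA$, then $J_{\rm sdp}=J_{\rm tv}=J_{\rm ti}$, and every minimizer of (3) satisfies $X=Y^{-1}$.

**Theorem 4.** Let the suprema below range over sources of all dimensions.

(i) For all $\alpha,\gamma>0$,
$$\sup\frac{J_{\rm tv}}{J_{\rm sdp}}=\sup\frac{J_{\rm ti}}{J_{\rm sdp}}=2-\frac1{1+\alpha\gamma}.$$
Moreover, $J_{\rm sdp}<J_{\rm tv}$ for some source with $n=2$.

(ii) For all $\alpha,\gamma>0$, some source has $J_{\rm tv}<J_{\rm ti}$. Furthermore,
$$\lim_{\alpha\gamma\to\infty}\ \sup\frac{J_{\rm ti}}{J_{\rm tv}}=2 .$$
Both lower bounds in (ii) are obtained with periodic gains that alternate between $0$ and a fixed rank-one matrix.

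### A. Proof of Theorem 3

We first show that the lower bound of Section IV-C survives the relaxation.

**Lemma 5.** Let $Q\succeq0$, $g\ge0$ and $v=g/(1+\alpha g)$. If $F_0(X)\succeq0$ and $X\succeq\Pi(gQ)$, then
$$\operatorname{Tr}(QX)+\alpha\iota(X^{-1})\ge\operatorname{Tr}(Q\,\Pi(vQ)).$$

*Proof.* Put $U=R(X^{-1})\succeq0$. Then $X=\Pi(U)$ and $\iota(X^{-1})=\operatorname{Tr}(UX)\ge0$, which settles the case $g=0$.

For $g>0$, let $\theta=1/(1+\alpha g)$ and define
$$U'=\theta gQ+(1-\theta)U=v(Q+\alpha U),\qquad Y'=\theta\,\Pi(gQ)^{-1}+(1-\theta)X^{-1}.$$
Convexity of $R$ gives $R(Y')\preceq U'$, and the hypothesis gives $Y'\succeq X^{-1}$. By Lemma 2(iii), $\Pi(U')\preceq X$. Since $U'\succeq vQ$,
$$v\big[\operatorname{Tr}(QX)+\alpha\iota(X^{-1})\big]=\operatorname{Tr}(U'X)\ge\operatorname{Tr}(U'\Pi(U'))\ge v\operatorname{Tr}(Q\,\Pi(vQ)).\qquad∎$$

*Part (i).* A feasible pair in (3) satisfies $X\succeq Y^{-1}\succeq\Pi(\gamma I)$ and $\iota(Y)\ge\iota(X^{-1})$. Lemma 5 with $Q=I$ and $g=\gamma$ gives the first inequality. Lemma 3 gives the second, and the third is immediate. The gain $\bar\gamma I$ gives the fourth.

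*Part (ii).* Let $E_j$ be the orthogonal projectors onto the joint eigenspaces of $S$ and $W$, with ranks $n_j$ and eigenvalues $a_j<0$ and $w_j$. They commute with $K$. For a feasible pair $(X,Y)$, put $x_j=\operatorname{Tr}(E_jX)/n_j$ and $y_j=\operatorname{Tr}(E_jY)/n_j$.

Take the trace of each constraint against $E_j$. The terms in $K$ cancel, and $\operatorname{Tr}(E_jYWY)\ge w_j\operatorname{Tr}((E_jYE_j)^2)\ge n_jw_jy_j^2$. Thus
$$2a_jx_j+w_j\ge0,\qquad u_j:=2a_jy_j+w_jy_j^2\le\gamma,\qquad x_j\ge\frac{\operatorname{Tr}(E_jY^{-1})}{n_j}\ge\frac1{y_j}.$$
Since $a_j<0$, the first and third relations imply $u_j\ge0$. So $U=\sum_ju_jE_j$ is admissible, $\Pi(U)=\sum_jy_j^{-1}E_j$, and
$$J(U)=\sum_j\frac{n_j}{y_j}+\alpha\iota(Y)\le\operatorname{Tr}Y^{-1}+\alpha\iota(Y)\le\operatorname{Tr}X+\alpha\iota(Y).$$
The last inequality is strict unless $X=Y^{-1}$. Together with (i), this proves (ii). ∎

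### B. Single-output systems

Our examples are assembled from *single-output systems* $\Sigma=(A,W,c)$, with $A$ Hurwitz, $W\succ0$ and $c\neq0$ a vector. For $v\ge0$, put
$$d(v)=c^\top\Pi(vcc^\top)c,\qquad r(v)=v\,d(v).$$
By Lemma 2(iii), both functions are continuous, $d$ is nonincreasing and $r$ is nondecreasing.

For $m>0$, define the slowed system $\Sigma^{(m)}=(A/m,W/m^2,c)$. If $X_t$ solves (1) for $\Sigma$ with gain $u_{mt}cc^\top$, then $X_{t/m}/m$ solves (1) for $\Sigma^{(m)}$ with gain $u_tcc^\top$. In particular, slowing divides $d$ and $r$ by $m$.

We need systems whose information rate barely depends on the gain.

**Lemma 6.** For $h>0$, $0<\delta<1$ and $0<v_1<v_2$, there is a single-output system with $(1-\delta)h\le r(v)\le h$ on $[v_1,v_2]$.

*Proof.* Start from a chain of $k$ integrators. That is, let $A_0$ have ones on the superdiagonal and zeros elsewhere, and let $W_0=e_ke_k^\top$ and $c=e_1$ in the standard basis. This system is controllable and observable. For each $v>0$, its algebraic Riccati equation therefore has a unique positive definite solution $X(v)$, and $A_0-vX(v)cc^\top$ is Hurwitz [11, Chapter 13].

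Let $\omega=v^{1/(2k)}$ and $D=\operatorname{diag}(1,\omega,\dots,\omega^{k-1})$. Using $A_0D=\omega DA_0$, substitution shows that $X(v)=\omega^{1-2k}DX(1)D$. Hence $r(v)=v^{1/(2k)}r(1)$. Choose $k$ so that $r(v_1)>(1-\delta)r(v_2)$.

Now replace $(A_0,W_0)$ by $(A_0-\eta I,W_0+\eta I)$. The linearized Riccati operator is the Lyapunov operator of a Hurwitz matrix. By the implicit function theorem, the strict inequality persists for small $\eta>0$. Finally, rescale time so that $r(v_2)=h$. ∎

### C. The gap of the relaxation

We add a fast scalar process of variance $\ell$ to the output of a single-output system. In the limit we consider, an admissible gain can observe only the sum, so it must pay for information about the fast process. The relaxation avoids this payment.

Fix $\Sigma=(A_s,W_s,c)$ and $\ell>0$. The index $s$ marks quantities and blocks belonging to $\Sigma$, and $f$ marks the added coordinate. For $\varepsilon,N>0$, let $Q_\varepsilon=cc^\top+\varepsilon^2I$, and consider the weighted problem
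$$A=\begin{bmatrix}A_s&0\\0&-N\end{bmatrix},\quad W=\begin{bmatrix}W_s&0\\0&2N\ell\end{bmatrix},\quad Q=\begin{bmatrix}Q_\varepsilon&c\\c^\top&1\end{bmatrix}\succ0 .\tag{5}$$

**Proposition 1.** For (5), with $d$ the function associated with $\Sigma$,
$$\limsup_{\varepsilon\to0}\limsup_{N\to\infty}J_{\rm sdp}\le\ell+(1+\alpha\gamma)d(\gamma),\tag{6}$$
$$\liminf_{\varepsilon\to0}\liminf_{N\to\infty}J_{\rm tv}\ge\min_{0\le u\le\gamma}\Big[d\Big(\frac u{1+\alpha u}\Big)+\ell(1+\alpha u)\Big].\tag{7}$$

*Proof of (6).* Fix $\varepsilon$ and $0<g<\gamma$. Let $Z=\Pi_s(gQ_\varepsilon)$ and
$$X=\operatorname{diag}(Z,\ell),\qquad Y=X^{-1}+qq^\top,\qquad q=\begin{bmatrix}\gamma N^{-1/4}c\\N^{-3/4}\end{bmatrix}.$$
Then $X\succeq Y^{-1}$. Also $R(X^{-1})=\operatorname{diag}(gQ_\varepsilon,0)$, so $F_0(X)\succeq0$.

Put $H=A+WX^{-1}=\operatorname{diag}(A_s+W_sZ^{-1},N)$. Then
$$R(Y)=R(X^{-1})+qq^\top H+H^\top qq^\top+(q^\top Wq)\,qq^\top .$$
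As $N\to\infty$, we have $q^\top Wq=O(N^{-1/2})$ and $qq^\top H\to\begin{bmatrix}0&\gamma c\\0&0\end{bmatrix}$. Therefore
$$\gamma Q-R(Y)\to\operatorname{diag}\big((\gamma-g)Q_\varepsilon,\gamma\big)\succ0 ,$$
and $(X,Y)$ is feasible for large $N$. Its objective value is $\ell+(1+\alpha g)\operatorname{Tr}(Q_\varepsilon Z)+\alpha q^\top Wq$. Let $N\to\infty$, then $g\to\gamma$, and then $\varepsilon\to0$.

*Proof of (7).* Fix $\varepsilon$. All $O(\cdot)$ terms below are uniform in time and in the admissible gain. We may start at $X_0=\Pi(0)=\operatorname{diag}(\Pi_s(0),\ell)$, which does not depend on $N$.

The matrix $E_t=\Pi(0)-X_t$ satisfies $0\preceq E_t\preceq\Pi(0)$ and
$$\dot E_{ff}=-2NE_{ff}+(XUX)_{ff},\qquad E_0=0.$$
Hence $E_{ff}=O(1/N)$. Positive semidefiniteness then gives $E_{sf}=O(N^{-1/2})$. Writing $Z=X_{ss}$, we obtain
$$X=\operatorname{diag}(Z,\ell)+O(N^{-1/2}).$$

The $ss$ block of (1) now gives $\dot Z\succeq F^s_{U_{ss}}(Z)-\eta W_s$ for a constant $\eta=O(N^{-1/2})$. For $\eta<1$, the matrix $\tilde Z=Z/(1-\eta)$ satisfies $\dot{\tilde Z}\succeq F^s_{U_{ss}}(\tilde Z)$. Let $Z'$ solve $\dot Z'=F^s_{U_{ss}}(Z')$ from $\Pi_s(0)$. Lemma 1 gives $Z\succeq(1-\eta)Z'$, so the running cost is at least
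$$c^\top Z'c+\alpha\operatorname{Tr}(U_{ss}Z')+\ell(1+\alpha U_{ff})-O(N^{-1/2}).$$

Apply Lemma 3 to $Z'$, along a subsequence on which the averages of all of $U$ converge. It shows that $\liminf_{N\to\infty}J_{\rm tv}$ is at least the minimum of
$$c^\top\bar Zc+\alpha\iota_s(\bar Z^{-1})+\ell(1+\alpha\bar U_{ff})\tag{8}$$
subject to $0\preceq\bar U\preceq\gamma Q$, $F_0^s(\bar Z)\succeq0$ and $\bar Z\succeq\Pi_s(\bar U_{ss})$.

By Lemma 2(iii), for $\varepsilon\le1$ these pairs lie in one compact set on which $\bar Z\succ0$. As $\varepsilon\to0$, the weight $Q$ tends to a rank-one matrix $Q^0$. Every limit point of minimizers therefore has $\bar U=uQ^0$ for some $u\in[0,\gamma]$. Thus $\bar U_{ff}=u$ and $\bar Z\succeq\Pi_s(ucc^\top)$. Lemma 5, applied to $\Sigma$ with weight $cc^\top$ and $g=u$, bounds (8) below by the bracket in (7). ∎

*Proof of Theorem 4(i).* Take $\ell=1$ and $h=\alpha\bar\gamma^2$. Let $\Sigma$ be given by Lemma 6 with $v_1=h/\kappa^2$ and $v_2=\gamma$; note that $v_1<\bar\gamma<\gamma$. The right side of (6) is at most $1+h/\bar\gamma=\kappa$.

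In (7), put $v=u/(1+\alpha u)$. If $v\le v_1$, the bracket is at least $d(v_1)\ge(1-\delta)\kappa^2$. If $v>v_1$, it is at least
$$(1-\delta)\Big(\alpha h+\frac hu+1+\alpha u\Big)\ge(1-\delta)\big(1+\sqrt{\alpha h}\big)^2=(1-\delta)\kappa^2 .$$
By Remark 1, $\sup J_{\rm tv}/J_{\rm sdp}\ge(1-\delta)\kappa$ for every $\delta\in(0,1)$. Theorem 3(i) gives the matching upper bound for both suprema.

For $n=2$, take $\Sigma=(-a,1,1)$. Then $d(0)=1/(2a)$ and $d(\gamma)\le\gamma^{-1/2}$. Choose $a>0$ so small that $d(0)>(1+\alpha\gamma)d(\gamma)$. As $\ell\to\infty$, the right side of (7) minus $\ell$ tends to $d(0)$. For large $\ell$, the bound (7) therefore strictly exceeds the bound (6). ∎

### D. The price of time invariance

That periodic operation can outperform every steady state is a classical theme of periodic control [12]. Here the benefit comes from two time scales. A slow component responds only to the mean gain, as in the fast-switching policies of [8], while a fast component responds to the instantaneous gain. We keep the components from interfering by placing them at different carrier frequencies and averaging out the oscillations.

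For a $P$-periodic function $u$ with values in $[0,\gamma]$, put
$$\varphi(\Sigma,u)=\frac1P\int_0^P(1+\alpha u_t)\,c^\top X_tc\,dt,$$
where $X$ is the periodic solution for the gain $u_tcc^\top$. For a constant $v$, this equals $(1+\alpha v)d(v)$.

**Proposition 2.** Let $\Sigma_s,\Sigma_f$ be single-output systems, and let $u$ be as above, with mean $\bar u$. There are sources and admissible gains $U_t=u_tbb^\top$, with $b$ a constant vector, for which $J_{\rm ti}/J(U)$ is arbitrarily close to
$$\frac{\min_{0\le v\le\gamma}\,[\varphi(\Sigma_s,v)+\varphi(\Sigma_f,v)]}{\varphi(\Sigma_s,\bar u)+\varphi(\Sigma_f,u)}.\tag{9}$$

*Proof. Step 1: slow copies.* For an integer $m$, let $\Sigma_1=\dots=\Sigma_m=\Sigma_s^{(m)}$ and $\Sigma_{m+1}=\Sigma_f$. The scaling in Section V-B gives
$$\sum_{j\le m}\varphi(\Sigma_j,u)=\varphi(\Sigma_s,u_{m\,\cdot}),\qquad \sum_{j\le m}\varphi(\Sigma_j,v)=\varphi(\Sigma_s,v)$$
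for constant $v$. The functions $t\mapsto u_{mt}$ converge weakly to $\bar u$. By Lemma 2(ii), the ratio
$$\frac{\min_{0\le v\le\gamma}\sum_j\varphi(\Sigma_j,v)}{\sum_j\varphi(\Sigma_j,u)}\tag{10}$$
tends to (9) as $m\to\infty$. Fix a large $m$.

*Step 2: one common output.* Write $\Sigma_j=(A_j,W_j,c_j)$. With $\Theta=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, define
$$\hat A=\bigoplus_jA_j\otimes I_2,\qquad \hat W=\bigoplus_jW_j\otimes I_2,\qquad \hat K=\bigoplus_j j\,I\otimes\Theta .$$
Let $\hat c$ be the vector with blocks $\sqrt2\,c_j\otimes(1,0)^\top$. The matrix $\hat K$ is skew-symmetric and commutes with $\hat A$ and $\hat W$. Hence $\Sigma^\Omega=(\hat A+\Omega\hat K,\hat W,\hat c)$ is a single-output system.

Let $\Omega\to\infty$ through multiples of $2\pi/P$, so that $e^{\Omega\hat Kt}$ is $P$-periodic. The matrix $e^{-\Omega\hat Kt}X_te^{\Omega\hat Kt}$ solves (1) for $(\hat A,\hat W)$ with gain $u_t\tilde c_t\tilde c_t^\top$, where $\tilde c_t=e^{-\Omega\hat Kt}\hat c$.

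The $(j,j')$ block of $\tilde c_t\tilde c_t^\top$ consists of products of sinusoids with frequencies $j\Omega$ and $j'\Omega$. Its mean is zero for $j\ne j'$, and is $c_jc_j^\top\otimes I_2$ for $j=j'$. By the Riemann-Lebesgue lemma,
$$u_t\tilde c_t\tilde c_t^\top\rightharpoonup u_t\bigoplus_jc_jc_j^\top\otimes I_2\quad\text{weakly in }L^2(0,P),$$
and likewise with $1+\alpha u_t$ in place of $u_t$.

The limit Riccati equation splits into two copies of the equation for each $\Sigma_j$. Lemma 2(ii) yields
$$\varphi(\Sigma^\Omega,u)\to2\sum_j\varphi(\Sigma_j,u).$$
The same argument applies to any convergent sequence of constant gains, so the convergence is uniform over constants in $[0,\gamma]$. Thus $\min_v\varphi(\Sigma^\Omega,v)/\varphi(\Sigma^\Omega,u)$ tends to (10). Fix a large $\Omega$.

*Step 3: a positive definite weight.* Give $(\hat A+\Omega\hat K,\hat W)$ the weight $Q=\hat c\hat c^\top+\varepsilon I$. The gain $u_t\hat c\hat c^\top$ is admissible, and its average cost is $\varphi(\Sigma^\Omega,u)+O(\varepsilon)$.

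The constant gains $v\hat c\hat c^\top$ with $v\in[0,\gamma]$ are admissible. As $\varepsilon\to0$, every limit point of admissible constant gains has this form. Continuity of $\Pi$ gives $J_{\rm ti}\to\min_v\varphi(\Sigma^\Omega,v)$. Remark 1 completes the proof. ∎

*Proof of Theorem 4(ii).* The scaling $\mathbf x\mapsto\mathbf x/\sqrt\alpha$ replaces $(\alpha,\gamma)$ by $(1,\alpha\gamma)$ and preserves cost ratios. We therefore take $\alpha=1$. Let $\Sigma_f=(-N,2N,1)$, for which
$$d_f(v)=\frac2{1+\sqrt{1+2v/N}} .$$

*1) A strict gap for every $\gamma$.* In $C^2[0,\gamma]$ we have
$$\varphi(\Sigma_f,v)=(1+v)\Big(1-\frac v{2N}\Big)+O(N^{-2}).$$
Fix $N$ so large that this function is strictly increasing and strictly concave.

Take $\Sigma_s=(-w^2,w,1)$. Then $d_s(0)=1/(2w)$ and $d_s(v)\le\sqrt{w/v}$. For small $w$, the sum in the numerator of (9) is smaller at $\gamma/2$ than at either endpoint. It therefore has a minimizer $v\in(0,\gamma)$.

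Let $u=\gamma$ on the first fraction $v/\gamma$ of each period, and $u=0$ on the rest, so that $\bar u=v$. By Lemma 2(i) and strict concavity, as $P\to\infty$,
$$\varphi(\Sigma_f,u)\to\frac v\gamma\,\varphi(\Sigma_f,\gamma)+\Big(1-\frac v\gamma\Big)\varphi(\Sigma_f,0)<\varphi(\Sigma_f,v).$$
So (9) exceeds 1 for large $P$.

*2) The factor 2.* Let $0<\delta\le1/4$ and $L=1/\delta$. Choose $\Sigma_s$ by Lemma 6 so that $1-\delta\le r_s\le1$ on $[\delta,L]$. Choose $N$ so that $d_f(L)\ge1-\delta$. Neither choice depends on $\gamma$.

The function $(1+v)(d_s(v)+d_f(v))$ is at least $4(1-\delta)$ for every $v\ge0$:

- If $v\le\delta$, it is at least $d_s(\delta)\ge(1-\delta)L$.
- If $\delta\le v\le L$, it is at least $(1-\delta)(1+v)(1+1/v)$.
- If $v\ge L$, it is at least $r_f(L)\ge(1-\delta)L$.

For $\gamma>L$, take the period $P=\gamma$, with $u=\gamma$ on $[0,L)$ and $u=0$ on $[L,\gamma)$. Then $\bar u=L$, and $\varphi(\Sigma_s,\bar u)\le(1+L)/L=1+\delta$.

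By comparison, the periodic variance $x_t$ of $\Sigma_f$ lies in $[d_f(\gamma),1]$. Identity (2) gives
$$\int_0^Pu_tx_t\,dt=\int_0^L2N\Big(\frac1{x_t}-1\Big)dt+\log\frac{x_0}{x_L}\le\frac{2NL}{d_f(\gamma)}+\log\frac1{d_f(\gamma)}=O(\sqrt\gamma).$$
Hence $\varphi(\Sigma_f,u)\le1+O(\gamma^{-1/2})$. For all sufficiently large $\gamma$, the ratio (9) is at least $4(1-\delta)/(2+2\delta)$. Since $\delta$ is arbitrary and Theorem 3(i) gives $J_{\rm ti}/J_{\rm tv}\le\kappa<2$, the limit is 2. ∎

### E. Proof of Theorem 2(ii)

By Theorem 4(ii), for large $\alpha\gamma$ there are a source and an admissible periodic gain $U$ with $J_{\rm ti}\ge(2-\delta/2)J(U)$. Fix $X_0$. All admissible trajectories stay in one bounded set.

By Lemma 2(i), there is a constant $C$ such that an interval of length $\tau$ on which the gain is constant costs at least $\tau J_{\rm ti}-C$. A piecewise constant gain with at most $\rho T$ switches therefore costs at least $TJ_{\rm ti}-C(\rho T+1)$. The same lemma gives $J_T^\star\le J_T(U)\le TJ(U)+C'$ for a constant $C'$. The claim follows by taking $\rho$ small and $T_0$ large. ∎

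## VI. Future Work

We extended the two-switch theorem to commuting vector sources with normal drift, found the exact worst-case ratio of the SDP relaxation, and showed that the worst-case price of time invariance is 2. Three questions remain.

1. For fixed $\alpha\gamma$, we know only that $1<\sup J_{\rm ti}/J_{\rm tv}\le\kappa$. The exact value is open.
2. The examples that approach the sharp constants have growing dimension. The sharp constants for fixed $n$ are unknown, as is the least $n$ for which $J_{\rm tv}<J_{\rm ti}$ can occur.
3. Outside the class of Theorem 1, we give an approximation guarantee but no formula for the optimal gain. We do not know whether a polynomial-time method can guarantee a factor smaller than $\kappa$.
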